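# A Zero–Half–One Law for Convergent Sequences in Bilevel Multiobjective Fractional Programs with a Definable Leader and a Black-Box Follower

Claude

*Autonomous unpublished manuscript*

**Abstract** Sequential optimality conditions describe the solutions of a bilevel multiobjective fractional program through convergent sequences. We determine how reliably such a sequence can be generated when the follower's convex objective is known only through an oracle. We treat the constraint $v(x)\le 0$ on the extremal value function, when Slater's condition fails and the feasible set lies in the interior of the leader's compact convex set. For semialgebraic, or more generally o-minimally definable, data of the leader, the best probability of converging to a weakly efficient solution that a randomized method can guarantee is exactly $1$, $1/2$ or $0$. A geometric criterion separates the three cases. For linear fractional objectives the same law holds for efficient solutions. With $p$ such objectives in $m\ge2$ variables, the value is generically $1$ if $p\ge 2m-1$, whereas open sets of data have value $1/2$ if $p=2m-2$ and value $0$ if $p\le 2m-3$. Without definability, every value $1/r$ occurs.

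**Keywords** Sequential optimality conditions · Bilevel programming · Multiobjective fractional programming · Oracle lower bounds · O-minimal structures

## 1 Introduction

In a bilevel program with extremal value function, the follower affects the leader through its optimal value. Optimality conditions for such programs were obtained by Shimizu and Ishizuka [1] and, by duality under constraint qualifications, by Aboussoror and Adly [2] and Wang and Zhang [3]. Laghdir [4] studied the fractional model

$$(\mathcal{BMFP})\quad \text{v-}\min\Big\{\Big(\frac{f_1(x,v(x))}{g_1(x,v(x))},\dots,\frac{f_p(x,v(x))}{g_p(x,v(x))}\Big):x\in\mathcal A\Big\},$$

where $\mathcal A:=\{x\in A: h(x,v(x))\in -K_s\}$ and $v(x):=\min\{f(x,y):y\in B\}$. Building on Thibault's calculus [5], he characterized efficient, weakly efficient and properly efficient solutions $\bar x$ without a constraint qualification [4, Theorems 3–5]. Each characterization asserts the existence of sequences of points and subgradients, including a sequence $x_n\to\bar x$. He also suggested using these results to design solution methods. We ask how far existence can be strengthened to generation: can a method that learns about the follower by queries produce even the sequence $(x_n)$?

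The closest work concerns scalar convex bilevel problems. Under compactness, the distance from the iterates to the solution set can be driven to zero [6, 7]. Convergence of the whole sequence is known under growth conditions [8, 9]. Bolte and Pauwels [10] and, for fractional programs, Tao [11] constructed nonconvergent runs of particular algorithms. Zhang et al. [12] proved that zero-respecting first-order methods cannot approximate the bilevel optimal value within a number of steps fixed in advance. These negative results do not limit the asymptotic behaviour of arbitrary methods.

We take the constraint $v(x)\le0$, as in [4, Example 1], and a compact convex set $A$. We fix the leader's data and consider all convex followers for which Slater's condition fails and $\emptyset\neq\mathcal A\subseteq\operatorname{int}A$. A method may query the follower's objective $f$. Let $\pi$ be the best probability of converging to a solution that a randomized method can guarantee. Let $\nu$ be the least number of deterministic methods such that one of them always converges to a solution.

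For a definable leader and weakly efficient solutions, we prove that

$$(\pi,\nu)\in\{(1,1),\ (\tfrac12,2),\ (0,\infty)\}.$$

The case that occurs is determined by the order structure of the values which the objective vector keeps constant along segments. The same holds for efficient solutions when the ratios are linear fractional, and for such ratios we locate a threshold at $p=2m-2$. Two linear fractional objectives in the plane already give the middle case. There, two sequences can be generated, one of which converges to a solution, but no method does better than choosing between them by tossing a coin.

The impossibility statements hold for $C^\infty$ followers and an oracle much stronger than derivatives of all orders. They apply to every method that generates the sequences of [4]. The matching methods use only values and subgradients of $f$. They produce the convergent sequence but no multipliers, and we do not bound their computational cost.

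Several of our ideas have antecedents. We use a Baire category form of the resisting oracle of Nemirovsky and Yudin [13], and our methods use Gold's identification by enumeration [14]. The relation between probability $1/r$ and teams of $r$ methods parallels Pitt's theorem on inductive inference [15], which concerns discrete hypotheses that eventually stabilize. Our derived sets resemble Hertling's levels of discontinuity [16].

Section 2 specifies the model. Section 3 proves two general bounds, and Section 4 derives the exact values from them.

## 2 Preliminaries

Throughout, $A\subseteq\mathbb R^m$ is compact and convex with nonempty interior $\Omega$, and $B\subseteq\mathbb R^d$ is compact and convex with more than one point. The functions $f_i,-g_i:\mathbb R^{m+1}\to\mathbb R$ are convex, $h(x,t):=t$ and $K_s:=\mathbb R_+$. We abbreviate $f_i(x,0)$ and $g_i(x,0)$ to $f_i(x)$ and $g_i(x)$, assume $f_i\ge0$ and $g_i>0$ on $A$, and put

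$$F:=(f_1/g_1,\dots,f_p/g_p).$$

The map $F$ is Lipschitz on $A$, and its sublevel sets are convex. In [4] the functions $f_i,-g_i$ are also nondecreasing. Our proofs do not need this, but all our examples satisfy it.

**Definition 1** A *follower* is a convex function $f:\mathbb R^m\times\mathbb R^d\to\mathbb R$ such that $v\ge0$ on $A$ and $\mathcal A=\{x\in A:v(x)\le0\}$ is a nonempty subset of $\Omega$.

The condition $v\ge 0$ says that Slater's condition fails. Since $v=0$ on $\mathcal A$, problem $(\mathcal{BMFP})$ is the minimization of $F$ over $\mathcal A$.

We treat two solution concepts together. For $\eta,\eta'\in\mathbb R^p$, the relation $\eta\prec\eta'$ means

- in case (W): $\eta_i<\eta_i'$ for every $i$;
- in case (E): $\eta\le\eta'$ componentwise and $\eta\ne\eta'$.

For a nonempty compact set $K\subseteq A$, let $S(K)$ consist of the points $x\in K$ such that no $x'\in K$ has $F(x')\prec F(x)$. This is the weakly efficient set in case (W) and the efficient set in case (E). It is a Borel set. If $x\in K\setminus S(K)$, then by compactness some efficient point $x'$ of $K$ satisfies $F(x')\prec F(x)$.

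**Definition 2** The *oracle* answers a query $q\in\mathbb R^{m+d}$ with the entire function $\max\{f,f(q)/2\}$ if $f(q)>0$, and with the entire function $f$ otherwise.

A *deterministic method* is any rule which, for $n=1,2,\dots$, chooses a query $q_n$ from the preceding answers and an output $x_n\in\mathbb R^m$ from the first $n$ answers. It may use $B$ and the leader's data freely. A *randomized method* is a family of such rules indexed by a probability space, such that $q_n$ and $x_n$ are random variables for each follower. A run *succeeds* if $(x_n)$ converges to a point of $S(\mathcal A)$.

We set

$$\pi:=\sup_{\text{methods}}\ \inf_{\text{followers}}\ \mathbb P(\text{success}).$$

We denote by $\nu$ the least size of a finite family of deterministic methods such that, for each follower, one of them succeeds. If there is no such family, $\nu:=\infty$. Choosing a member at random gives

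$$\pi\ge1/\nu. \tag{1}$$

*Remark 1* The oracle's answer agrees with $f$ near $q$, so it contains all local information. The methods that we construct use only $f(q)$ and one arbitrary subgradient. Hence every exact value below is also valid for the usual first-order oracle. An oracle that solves the follower's problem exactly is a different model, which we do not treat.

**Definition 3** A *flat segment* is a nondegenerate segment in $\Omega$ on which $F$ is constant. The constant is a *flat value*. We write $\Sigma$ for the set of flat values and $\Gamma$ for the closure in $\Omega$ of the union of the flat segments.

The leader is *definable* if $A$ and the restrictions of $f_i,g_i$ to $A$ are definable in one o-minimal expansion of the real field. This covers semialgebraic data, and also data built with exponentials and logarithms. The follower is never assumed definable. We use the following facts from [17, Chapters 3, 4, 6 and 7].

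- Every definable set is a finite union of locally closed sets, and hence is $\sigma$-compact.
- A definable function on an interval is $C^1$, with derivative of constant sign, on each piece left after removing finitely many points.
- A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a definable curve in that set.
- The points over which a definable map has fibres of dimension $k$ form a definable set $Y$, whose preimage has dimension $\dim Y+k$. Taking closures preserves dimension.

The closed $\varepsilon$-neighbourhood of a set $C$ is written $C^\varepsilon$. The next lemma will identify the solutions of our hard instances.

**Lemma 1** *Let $J\subseteq\Omega$ be nonempty, compact and convex with $F\equiv\eta$ on $J$, and let $C\subseteq\Omega$ be compact. Suppose that an affine map $L:\mathbb R^m\to\mathbb R^p$ satisfies $L_i\le f_i-\eta_ig_i$ for all $i$, $L=0$ on $J$, and $L\succ0$ on $C$. Then $S(\operatorname{conv}(J\cup C))=J$.*

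*Proof* A point $x$ of the hull outside $J$ is a convex combination giving positive weight to $C$. Thus $L(x)\succ0$. Since $F_i(x)-\eta_i\ge L_i(x)/g_i(x)$, we get $F(x)\succ\eta$. □

## 3 General Bounds for the Probability of Convergence

We first describe the feasible sets that are hard for every method. Let $\mathcal H_1$ be the family of nonempty compact convex subsets of $\Omega$. A set $K\in\mathcal H_1$ belongs to $\mathcal H_{j+1}$ if infinitely many points $y\in S(K)$ have the following property:

$$\forall\varepsilon>0\ \ \exists K'\in\mathcal H_j:\qquad K\subseteq K'\subseteq K^\varepsilon,\qquad S(K')\subseteq\{y\}^\varepsilon. \tag{2}$$

To turn these sets into followers, let $\mathcal V$ be the set of $C^\infty$ convex functions $f:\mathbb R^{m+d}\to[0,\infty)$ whose zero set $Z(f)$ is nonempty and compact. Such functions have compact sublevel sets and grow at least linearly. Put

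$$\tau(f,\tilde f):=\inf\{\varepsilon>0:\max\{f,\varepsilon\}=\max\{\tilde f,\varepsilon\}\},$$

$$\Delta(f,\tilde f):=\min\{1,\tau(f,\tilde f)\}+\sum_{r\ge1}2^{-r}\min\{1,\sup\|D^r(f-\tilde f)\|\}.$$

The metric $\Delta$ is complete on $\mathcal V$. Indeed, $\sup|f-\tilde f|\le\tau(f,\tilde f)$, so a Cauchy sequence $(f^k)$ converges uniformly, with all derivatives, to a smooth convex function $f\ge0$. For each $\varepsilon>0$ we eventually have $\max\{f^k,\varepsilon\}=\max\{f,\varepsilon\}$. Thus all sets $\{f\le\varepsilon\}$ are nonempty and compact, $f\in\mathcal V$, and $\Delta(f^k,f)\to0$.

The map $Z$ is upper semicontinuous, because $\tau(f,\tilde f)<\varepsilon$ implies $Z(\tilde f)\subseteq\{f\le\varepsilon\}$.

Call $f\in\mathcal V$ *soft* if for every $k$ there is $\hat f\in\mathcal V$ with $\Delta(f,\hat f)<1/k$ and $Z(f)\subseteq\operatorname{int}Z(\hat f)$. For fixed $k$ this condition is open, so the soft functions form a $G_\delta$ subset of $\mathcal V$.

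**Lemma 2** *Every nonempty compact convex set in $\mathbb R^{m+d}$ is the zero set of a soft function. Moreover, if $f$ is soft and $\varepsilon>0$, then $Z(f)$ has a neighbourhood $U$ in which every nonempty compact convex set is the zero set of a soft $\tilde f$ with $\Delta(f,\tilde f)<\varepsilon$.*

*Proof* Fix a smooth convex function $\theta$ on $\mathbb R$ with zero set $(-\infty,0]$, with $0\le\theta'\le1$, and with $\theta''$ compactly supported. Write a nonempty compact convex set $C$ as $\bigcap_{k\ge1}\{\ell_k\le0\}$, where the affine functions $\ell_k$ have unit gradients and define supporting half-spaces. Then

$$w_C:=\sum_k2^{-k}\,\theta\circ\ell_k$$

is Lipschitz, belongs to $\mathcal V$, and has zero set $C$.

We claim that every $\hat f\in\mathcal V$ with $C\subseteq Z(\hat f)$ is a limit of functions in $\mathcal V$ that majorize $\hat f$ and have zero set $C$. Given $\beta>0$, linear growth provides $c>0$ with $cw_C\le\hat f$ on $\{\hat f\ge\beta/2\}$. For $0<\gamma\le1$, set

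$$\hat f_\gamma:=\hat f+\gamma\,\theta(cw_C-\hat f).$$

The function $(s,t)\mapsto s+\gamma\theta(t-s)$ is convex and nondecreasing in both variables. Therefore $\hat f_\gamma$ is convex, and its zero set is $C$. The added term is supported in the compact set $\{\hat f\le\beta/2\}$. Hence $\limsup_{\gamma\to0}\Delta(\hat f,\hat f_\gamma)\le\beta$, which proves the claim.

Suppose now that $C\subseteq\operatorname{int}Z(\hat f)$, and take $\rho>0$ with $C^\rho\subseteq Z(\hat f)$. Apply the claim successively to $C^{\rho},C^{\rho/2},C^{\rho/3},\dots$, with increments of arbitrarily small total $\Delta$-length. The resulting increasing sequence converges to a function with zero set $C$. The terms of the sequence show that this limit is soft.

The first assertion follows by starting from $\hat f=w_{C^1}$. For the second, choose $\hat f$ within $\varepsilon/2$ of $f$ with $Z(f)\subseteq\operatorname{int}Z(\hat f)$, and take $U:=\operatorname{int}Z(\hat f)$. □

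For $K\in\mathcal H_1$, define

$$X(K):=\{f\text{ soft}: Z(f)=K\times\{b\}\text{ for some }b\in B\}.$$

Each $f\in X(K)$ is a follower with $\mathcal A=K$. Vanishing on $K\times\{b\}$ for some $b\in B$ is a closed condition on $f$. Having $Z(f)$ in the open $1/k$-neighbourhood of some such set is an open condition. Together these conditions say that $Z(f)$ has the required form. Thus $X(K)$ is a nonempty $G_\delta$ subset of $\mathcal V$, and so it is a Baire space.

Fix a randomized method, and write $\mathbb P_f$ for probabilities concerning its run on $f$. A follower $f\in\mathcal V$ is *hidden* if almost surely $f(q_n)>0$ for all $n$.

**Lemma 3** *(a) The hidden followers are residual in $X(K)$.*

*(b) For an open set $W\subseteq\mathbb R^m$ and $N\ge1$, the function*

$$\mu_{W,N}(f):=\mathbb P_f(x_n\in W\text{ for some }n\ge N),$$

*defined on the followers in $\mathcal V$, is lower semicontinuous at each hidden follower.*

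*Proof* Suppose that $\tau(f,\tilde f)<\varepsilon$. At a point $q$ with $f(q)>2\varepsilon$, the two functions have the same value and give the same answer. Consequently the two runs have the same $q_1,\dots,q_{T+1}$ and $x_1,\dots,x_T$, and $\tilde f(q_n)>0$ for $n\le T$, outside an event of probability

$$e_T(f,\varepsilon):=\mathbb P_f(f(q_n)\le2\varepsilon\text{ for some }n\le T).$$

As $\varepsilon\downarrow0$, this decreases to $e_T(f):=e_T(f,0)$. It follows that $e_T$ is upper semicontinuous. Part (b) also follows, by first restricting $n$ to a sufficiently long finite range $[N,T]$.

For (a), we show by induction that $\{e_T=0\}$ is residual in $X(K)$. The case $T=0$ is trivial. Let $f\in X(K)$ satisfy $e_T(f)=0$, and let $\beta>0$. Take any $\varepsilon\in(0,1)$ with $e_T(f,\varepsilon)<\beta$, and let $U$ be given by Lemma 2.

Uncountably many $b'\in B$ satisfy $K\times\{b'\}\subseteq U$. We can therefore choose one with

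$$\mathbb P_f(q_{T+1}\in\mathbb R^m\times\{b'\})=0.$$

Lemma 2 gives $\tilde f\in X(K)$ within $\varepsilon$ of $f$ with zero set $K\times\{b'\}$. Comparing the runs yields $e_{T+1}(\tilde f)<\beta$. By the induction hypothesis such functions $f$ are dense, so the open set $\{e_{T+1}<\beta\}$ is dense. Intersecting over $\beta=1/k$ completes the induction. □

We can now prove the main bound. Its idea is that each level of (2) uses up a further share $\delta$ of the runs of a method with success probability $\delta$.

**Theorem 1** *If $\mathcal H_r\ne\emptyset$, then $\pi\le1/r$ and $\nu\ge r$. This remains true if only $C^\infty$ followers are allowed.*

*Proof* Suppose that a method succeeds with probability at least $\delta$ on every smooth follower. We prove by induction on $j$ that, for every $K\in\mathcal H_j$,

$$\mathbb P_f\Big(\liminf_{n\to\infty}\operatorname{dist}(x_n,S(K))=0\Big)\ge j\delta\quad\text{for a residual set of }f\in X(K). \tag{3}$$

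For $j=1$ this follows from the assumption. Let $K\in\mathcal H_{j+1}$, and let $y_1,y_2,\dots\in S(K)$ be distinct points satisfying (2). Fix $l$ and $N$, and let $W$ be the open ball of radius $1/N$ about $y_l$. We claim that

$$\{f\in X(K):\mu_{W,N}(f)>j\delta-1/N\} \tag{4}$$

has dense interior in $X(K)$.

Let $O$ be an open ball of $\mathcal V$ centred at some $f\in X(K)$. By (2) and Lemma 2, there is $K'\in\mathcal H_j$ such that

$$K\subseteq K',\qquad S(K')\subseteq\{y_l\}^{1/(2N)},\qquad O\cap X(K')\ne\emptyset.$$

By the induction hypothesis and Lemma 3(a), some $\tilde f\in O\cap X(K')$ is hidden and satisfies the inequality in (3) for $K'$. In particular, $\mu_{W,N}(\tilde f)\ge j\delta$. By Lemma 3(b), the inequality in (4) holds for all followers in an open neighbourhood $O'\subseteq O$ of $\tilde f$.

The set $Z(\tilde f)=K'\times\{b'\}$ contains $K\times\{b'\}$. Lemma 2, now applied to $\tilde f$, shows that $O'$ meets $X(K)$. This proves the claim.

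A residual set of $f\in X(K)$ therefore lies in (4) for all $l$ and $N$. Fix such an $f$, and let $E_l$ be the event that $y_l$ is a cluster point of $(x_n)$. The events defining $\mu_{W,N}$ decrease to $E_l$ as $N\to\infty$, so $\mathbb P_f(E_l)\ge j\delta$.

Let $G$ be the event of success. A convergent sequence has only one cluster point, so the events $G\cap E_l$ are pairwise disjoint. Hence $\mathbb P_f(G\cap E_l)\to0$, and

$$\liminf_{l\to\infty}\mathbb P_f(G\cup E_l)\ge(j+1)\delta.$$

Each $G\cup E_l$ is contained in the event in (3). This completes the induction.

Taking $j=r$ gives $r\delta\le1$. The bound on $\nu$ follows from (1). □

For the opposite bound, define a decreasing sequence of sets by $\Gamma_0:=\Omega$ and

$$\Gamma_{j+1}:=\big\{x\in\Gamma:\ F(x)\in\operatorname{cl}\{F(x'):x'\in\Gamma_j,\ F(x')\prec F(x)\}\big\}.$$

**Theorem 2** *Assume that we are in case (W) or that the leader is definable. If $\Gamma_r=\emptyset$, then $\nu\le r$ and $\pi\ge1/r$. The $r$ methods need only values and subgradients of $f$.*

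*Proof* Put $K:=\mathcal A$. Every method queries a fixed dense sequence in $A\times B$. Let $f^n$ be the maximum of the first $n$ affine minorants obtained. Subgradients are bounded on $A\times B$, so $f^n$ increases uniformly to $f$ there. Hence the compact sets

$$Z_n:=\{x\in A:\min_{y\in B}f^n(x,y)\le0\}$$

decrease to $K$.

Let $j\le r-1$ be the largest index such that $\Gamma_j$ contains all efficient points of $K$. It suffices to construct a method that succeeds when it is given $j$.

For $k\ge1$, let $D_k$ be the set of $x\in A$ for which no $x'\in\Gamma_j$ satisfies

$$F(x')\prec F(x)\quad\text{and}\quad\|F(x')-F(x)\|<1/k.$$

This set is closed in case (W), and it is definable when the leader is. In either case, $D_k=\bigcup_lD_{k,l}$ with countably many compact sets $D_{k,l}$.

For a compact set $Z\subseteq A$, write $Z[a]:=\{x\in Z:F(x)\le a\}$. Enumerate the following tests, where $a\in\mathbb Q^p$ and $k,l\ge1$:

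- (I) $\emptyset\ne Z[a]\subseteq\Omega\setminus\Gamma$;
- (II) $Z[a]\cap D_{k,l}\ne\emptyset$ and $\operatorname{diam}F(Z[a])<1/k$.

By compactness, each fixed test gives the same result on $Z_n$ as on $K$ for all large $n$.

The set $K$ passes some test. To see this, take an efficient point $\bar x\notin\Gamma_{j+1}$ and put $\eta:=F(\bar x)$. The set $K[\eta]$ is convex and $F\equiv\eta$ on it. The sets $K[a]$ decrease to $K[\eta]$ as rational vectors $a$ decrease to $\eta$. If $\bar x\notin\Gamma$, then $K[\eta]=\{\bar x\}$ and a test (I) is passed. If $\bar x\in\Gamma$, then $\bar x$ belongs to some $D_k$ and a test (II) is passed.

At step $n$, the method selects the first test passed by $Z_n$. If there is none, its output is arbitrary. From some step on, it always selects the first test passed by $K$. It remains to specify the outputs for each type.

*Type (II).* Fix a continuous surjection $\sigma:[0,1]\to A$, and output $\sigma(t_n)$, where

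$$t_n:=\min\sigma^{-1}(Z_n[a]\cap D_{k,l}).$$

Once the test has stabilized, $(t_n)$ is nondecreasing. The outputs thus converge to a point $x\in K[a]\cap D_{k,l}$. If $x\notin S(K)$, some efficient point $x'$ has $F(x')\prec F(x)$. Then $x'\in\Gamma_j\cap K[a]$, so $\|F(x')-F(x)\|<1/k$. This contradicts $x\in D_k$.

*Type (I).* For a compact set $Z$ with $Z[a]\ne\emptyset$, put $a^0(Z):=a$. Let $a^s(Z)$ be the lexicographically least element of

$$\{a'\in a+2^{-s}\mathbb Z^p:\ a'\le a^{s-1}(Z),\ Z[a']\ne\emptyset\}.$$

This set contains $a^{s-1}(Z)$ and lies in a fixed finite set, since $0\le a'\le a$. For each $s$ it follows that $a^s(Z_n)=a^s(K)$ for large $n$.

Output any point of $Z_n[a^n(Z_n)]$. All cluster points of the outputs lie in $K[\eta]$, where $\eta:=\lim_sa^s(K)$. If some $x\in K[\eta]$ had $F_i(x)<\eta_i$, we could lower the $i$th coordinate of $a^s(K)$ by $2^{-s}$ for large $s$, contrary to minimality. So $F\equiv\eta$ on $K[\eta]$, and its points are efficient. This set is convex and misses $\Gamma$, so it is a single point. The outputs converge to it. □

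## 4 Exact Probabilities of Convergence for $(\mathcal{BMFP})$

The classification depends on two conditions on the leader.

- **(C1)** Some flat value is dominated: $F(q)\prec\eta$ for some $q\in\Omega$ and $\eta\in\Sigma$.
- **(C2)** The flat values contain an increasing arc: there is a continuous map $\eta:[0,1]\to\Sigma$ with $\eta(t)\prec\eta(t')$ whenever $t<t'$.

Clearly (C2) implies (C1). We shall work under the following hypothesis.

- **(H)** The leader is definable. In case (E), the functions $f_i(\cdot,0)$ and $g_i(\cdot,0)$ are also affine.

**Lemma 4** *For a definable leader, the following are equivalent:*

*(a) condition (C2);*

*(b) some $\bar\eta\in\mathbb R^p$ lies in the closure of $\{\eta\in\Sigma:\eta\prec\bar\eta\}$;*

*(c) on some nondegenerate compact interval there are $C^1$ maps $a,b,\eta$ such that $I_t:=[a(t),b(t)]$ is a flat segment with value $\eta(t)$, and $\dot\eta(t)\succ0$.*

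*Proof* The implications (c) ⇒ (a) ⇒ (b) are immediate. Assume (b). Curve selection gives a definable curve $\eta(t)\in\Sigma$ with $\eta(t)\prec\bar\eta$ and $\eta(t)\to\bar\eta$ as $t\uparrow1$. Near $1$, each coordinate is $C^1$ with derivative of constant sign. It therefore either has positive derivative or is identically $\bar\eta_i$. Hence $\dot\eta\succ0$. Select the endpoints $a(t),b(t)$ definably, and restrict to a compact interval on which they are $C^1$. □

**Proposition 1** *Under (H), condition (C1) implies $\mathcal H_2\ne\emptyset$.*

*Proof* Let $I$ be a flat segment with value $\eta$, and let $F(q)\prec\eta$. For $y\in I$ and small $\varepsilon>0$, put $z:=(1-\varepsilon)y+\varepsilon q$. We shall find a nondegenerate subsegment $K\subseteq I$ such that

$$S(\operatorname{conv}(K\cup\{z\}))=\{z\}$$

for all $y\in K$ and all small $\varepsilon$. Since $S(K)=K$, this gives $K\in\mathcal H_2$.

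For affine data, $F(z)\prec\eta$. We take $K=I$ and apply Lemma 1 with $L_i=f_i-F_i(z)g_i$.

In case (W), let $L_i$ be an affine minorant of the convex function $f_i-F_i(z)g_i$ with $L_i(z)=0$. Since $F$ is Lipschitz, there are $M,c>0$, independent of $i$, of $y\in I$ and of small $\varepsilon$, such that

$$L_i\le(\eta_i-F_i(z))g_i\le M\varepsilon\ \text{ on }I,\qquad L_i(q)\le(F_i(q)-F_i(z))g_i(q)\le-c.$$

The equality $L_i(z)=0$ then gives $L_i(y)\ge c\varepsilon$.

Put $\Lambda:=M/c$. Choose $K$ around the midpoint of $I$, so short that $y+\Lambda(y-w)\in I$ for all $y,w\in K$. For such $y$ and $w$,

$$\Lambda L_i(w)=(1+\Lambda)L_i(y)-L_i(y+\Lambda(y-w))\ge(1+\Lambda)c\varepsilon-M\varepsilon>0.$$

Lemma 1 applies with $J=\{z\}$ and $C=K$. □

**Proposition 2** *Under (H), condition (C2) implies $\mathcal H_r\ne\emptyset$ for every $r$.*

*Proof* Take the segments $I_t$ of Lemma 4(c), and put $x(t,u):=(1-u)a(t)+ub(t)$ for $u\in[0,1]$. We first find a nonempty open interval $T$ and affine maps $L^t$, $t\in T$, such that

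$$L^t_i\le f_i-\eta_i(t)g_i,\qquad L^t=0\text{ on }I_t,\qquad L^t\succ0\text{ on }I_{t'}\ \ (t'\in T,\ t'>t). \tag{5}$$

For affine data, take $L^t_i=f_i-\eta_i(t)g_i$.

In case (W), let $L_i^t$ be an affine minorant of $f_i-\eta_i(t)g_i$ that vanishes at the midpoint of $I_t$, and let $\xi_i(t)$ be its gradient. These gradients are bounded. The function $L^t_i$ is nonpositive on $I_t$, so it vanishes on all of $I_t$. For interior $t$, the function

$$t'\longmapsto(\eta_i(t')-\eta_i(t))\,g_i(x(t',u))-L_i^t(x(t',u))$$

is nonnegative and vanishes at $t$. It is differentiable there because $g_i$ is continuous. Its derivative is thus zero, which gives

$$\langle\xi_i(t),\partial_tx(t,u)\rangle=\dot\eta_i(t)\,g_i(x(t,u))\ge c$$

for a constant $c>0$. By uniform continuity of $\partial_tx$, on a sufficiently short open interval $T$ we have

$$\langle\xi_i(t),\partial_tx(s,u)\rangle\ge c/2\qquad(s,t\in T,\ u\in[0,1]).$$

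Integration in $s$ from $t$ to $t'$ proves (5).

Let $\mathcal C$ be the family of sets $K=\operatorname{conv}(J_1\cup\dots\cup J_k)$, where $t_1>\dots>t_k$ lie in $T$ and $J_s$ is a nondegenerate compact subsegment of $I_{t_s}$. By (5) and Lemma 1, $S(K)=J_k$.

Given $y=x(t_k,u)\in J_k$, choose $t_{k+1}$ slightly below $t_k$ and adjoin a short subsegment $J_{k+1}\subseteq I_{t_{k+1}}$ containing $x(t_{k+1},u)$. The new hull $K'$ belongs to $\mathcal C$, and it satisfies the inclusions in (2) for any prescribed $\varepsilon$. Induction gives $\mathcal C\subseteq\mathcal H_r$ for all $r$. □

The two general bounds now match.

**Theorem 3** *Assume (H).*

*(i) If (C1) fails, then $\pi=1$ and $\nu=1$.*

*(ii) If (C1) holds and (C2) fails, then $\pi=1/2$ and $\nu=2$.*

*(iii) If (C2) holds, then $\pi=0$ and $\nu=\infty$.*

*The values are unchanged if only $C^\infty$ followers are allowed.*

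*Proof* By Theorem 1 and Propositions 1 and 2, condition (C1) gives $\pi\le1/2$ and $\nu\ge2$, and condition (C2) gives (iii). By Theorem 2, it remains to show that $\Gamma_1\ne\emptyset$ implies (C1), and that $\Gamma_2\ne\emptyset$ implies (C2).

For affine data, $DF(x)e=0$ holds exactly when all the affine functions $f_i-F_i(x)g_i$ vanish on $x+\mathbb Re$. The union of the flat segments is therefore the relatively closed set $\{x\in\Omega:\operatorname{rank}DF(x)<m\}$, and $F(\Gamma)=\Sigma$. Both implications follow from the definition of $\Gamma_j$ and Lemma 4(b).

In case (W), we have $F(\Gamma)\subseteq\operatorname{cl}\Sigma$, and the relation $\prec$ is open. If $\Gamma_1\neq\emptyset$, some point of $\operatorname{cl}\Sigma$ is dominated, and hence so is some point of $\Sigma$. If $x\in\Gamma_2$, then $F(x)$ is a limit of strictly smaller points of $\operatorname{cl}\Sigma$, and hence of strictly smaller points of $\Sigma$. Lemma 4 gives (C2). □

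*Remark 2* Suppose that a run produces, for some feasible point, sequences satisfying Theorem 3, 4 or 5 of [4]. By those theorems it succeeds in case (W), and for Theorems 3 and 5 it also succeeds in case (E). Thus $\pi$ bounds the probability with which these sequences can be guaranteed, including the ones for proper efficiency.

*Remark 3* The value $0$ in (iii) is an infimum over followers. In case (W), one method has positive success probability on each follower. We use the rational slicing idea from computability on convex sets [18].

Let $M$ range over the countably many affine subspaces obtained by fixing some coordinates at rational values, including $\mathbb R^m$ itself. Draw $M$ from a distribution giving each of them positive probability, and output a minimizer of $F_1+\operatorname{dist}(\cdot,M)$ on the set $Z_n$ from the proof of Theorem 2. Some coordinate projection maps the affine hull of the convex set $\arg\min_{\mathcal A}F_1$ bijectively onto a coordinate space. Hence some $M$ meets this set in exactly one point. For that $M$, the outputs converge to this weakly efficient point.

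We next determine which values persist under perturbation of linear fractional data. Let $\Theta\subseteq\mathbb R^{2p(m+1)}$ be the open set of tuples of affine functions $f_i,g_i$ of $x$ that are positive on $A$ and for which all partial derivatives of $f_i$ and $-g_i$ are positive. A property is *generic* if it holds on an open subset of $\Theta$ of full measure.

**Theorem 4** *Let $m\ge2$ and let $A$ be semialgebraic. In both cases (W) and (E), the following hold.*

*(i) If $p\ge2m-1$, then generically $\pi=1$.*

*(ii) If $p=2m-2$, then generically $\pi\ge1/2$, and $\pi=1/2$ on a nonempty open subset of $\Theta$.*

*(iii) If $p\le2m-3$, then $\pi=0$ on a nonempty open subset of $\Theta$.*

*Proof* The lines meeting $\Omega$ form a semialgebraic family of dimension $2m-2$. The ratio $F_i$ is constant along the line through distinct points $x,x'\in\Omega$ exactly when

$$f_i(x)g_i(x')=f_i(x')g_i(x).$$

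For a fixed line, these are $p$ nontrivial polynomial equations in disjoint groups of coefficients. The pairs consisting of data and a flat line thus form a set of dimension at most $\dim\Theta+2m-2-p$.

Outside a closed semialgebraic set of data of smaller dimension, there is consequently no flat line if $p\ge2m-1$, and there are only finitely many if $p=2m-2$. Theorem 3 gives both generic statements.

For the open sets, let $p\le2m-2$ and fix $0<\gamma_1<\dots<\gamma_p$. Choose affine coordinates $(u,w_0,\dots,w_{m-2})$ with origin in $\Omega$, such that $-u$ and all $w_k$ have positive partial derivatives with respect to $x$. Set

$$g_i:=1+\gamma_iu,\qquad f_i:=g_i+\sum_{k=0}^{m-2}\gamma_i^{2k}w_k. \tag{6}$$

After multiplying the functions $w_k$ by a small positive constant, and then $u$ by a sufficiently smaller one, these data belong to $\Theta$.

For arbitrary data in $\Theta$ and small $\alpha\in\mathbb R^{m-1}$, the line $w=\alpha+u\beta$ is flat exactly when

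$$\Psi_i(\alpha,\beta):=\frac{d}{du}F_i(u,\alpha+u\beta)\Big|_{u=0}=0\qquad(i=1,\dots,p).$$

The map $\Psi$ depends smoothly on the data. For (6), we have $\Psi_i(\alpha,\beta)=P(\gamma_i)$, where

$$P(\gamma):=\sum_{k=0}^{m-2}\big(\beta_k\gamma^{2k}-\alpha_k\gamma^{2k+1}\big)$$

ranges over all polynomials of degree at most $2m-3$. By interpolation, this linear map $\Psi$ is onto $\mathbb R^p$.

The implicit function theorem gives, for all data near (6), a flat line near $w=0$, with value near $(1,\dots,1)$. Fix a point of $\Omega$ with $w_0<0$ and all other coordinates zero. It strictly dominates this value when the data are close enough to (6). So (C1) holds on an open set, which together with the generic statement proves (ii).

If $p\le2m-3$, choose $(\alpha,\beta)$ so that $P(\gamma)=\prod_{l=1}^p(\gamma_l-\gamma)$. For (6) and small $t$, the lines with parameters $(t\alpha,t\beta)$ are flat. Their values are

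$$\eta_i(t)=1+t\sum_k\alpha_k\gamma_i^{2k}=1+t\,\frac{P(-\gamma_i)}{2\gamma_i}.$$

All these slopes are positive. Since $\Psi$ is a submersion, nearby data have a $C^1$-close curve of flat lines, along which every objective still increases strictly. Thus (C2) holds on an open set, proving (iii). □

The restriction to three values depends on definability.

**Theorem 5** *For every integer $r\ge2$, there is a leader with $m=2$, $p=1$, $g_1=1$ and a convex nondecreasing numerator, smooth on $A$, for which $\pi=1/r$ and $\nu=r$.*

*Proof* For a compact set $T\subseteq(-1,1)$, put $T_1:=T$, and let $T_{j+1}$ consist of the limits of strictly increasing sequences in $T_j$. Choose $T$ with $T_{r-1}\ne\emptyset$ and $T_r=\emptyset$. A single point works for $r=2$. To pass from $r$ to $r+1$, take shrinking copies in disjoint intervals that accumulate from the left at one point, and add that point.

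Let $\chi$ be a smooth function with zero set $T$. Put

$$t:=x_1+x_2,\quad u:=x_1-x_2,\quad A:=\{|t|\le1,\ |u|\le1\},\quad F:=e^t+\kappa\,\chi(t)^2u^2.$$

For small $\kappa>0$, we have on $A$ that $F_t>|F_u|$ and $F_{tt}>8\kappa\chi'(t)^2u^2$. Moreover,

$$F_{uu}F_{tt}-F_{ut}^2=2\kappa\chi(t)^2\big(F_{tt}-8\kappa\chi'(t)^2u^2\big).$$

So $F$ is convex and increasing in $x_1,x_2$ on $A$, with positive definite Hessian wherever $t\notin T$. The supremum of its tangent planes over $A$ extends it to a finite convex nondecreasing numerator on $\mathbb R^2$.

It follows that $\Gamma=\Omega\cap\{t\in T\}$ and $\Gamma_j=\Omega\cap\{t\in T_j\}$ for $j\ge1$. Cases (W) and (E) coincide here, and Theorem 2 gives $\nu\le r$ and $\pi\ge 1/r$.

Let $\mathcal C_j$ consist of the sets $K\in\mathcal H_1$ on which the minimum $t_0$ of $t$ belongs to $T_j$ and is attained along a nondegenerate segment $J$. Since $F\ge e^t$, we have $S(K)=J$. We prove that $\mathcal C_j\subseteq\mathcal H_{j+1}$.

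For $j=1$, let $y=(u_0,t_0)\in J$ and $z:=(u_0,t_0-\varepsilon)$. Then $F_u(z)=O(\varepsilon^2)$, while $F_t\ge c>0$ on $A$. For small $\varepsilon$ and all $x\in K$,

$$DF(z)(x-z)\ge c\varepsilon-O(\varepsilon^2)>0.$$

Thus $S(\operatorname{conv}(K\cup\{z\}))=\{z\}$, and $K\in\mathcal H_2$.

For $j>1$, adjoin to $K$ a short segment close to $y$, at a constant level in $T_{j-1}$ slightly below $t_0$. The hull belongs to $\mathcal C_{j-1}\subseteq\mathcal H_j$ and verifies (2).

Since $\mathcal C_{r-1}\ne\emptyset$, Theorem 1 gives $\pi\le1/r$ and $\nu\ge r$. □

We end this section with a planar example of all three cases of Theorem 3.

*Example 1* Let $A:=[-\frac12,\frac12]^2$ and $B:=[0,1]$, and consider

$$\text{v-}\min\Big\{\Big(1+x_1+x_2,\ \frac{1+x_1}{1-x_2}\Big):\ x\in A,\ v(x)\le0\Big\}.$$

Here $F_2-1=(F_1-1)/(1-x_2)$. If $F_1(x)\ne1$, the value $F(x)$ determines $x$. On the line $x_1+x_2=0$ we have $F=(1,1)$. So $\Sigma=\{(1,1)\}$, and every point with $x_1+x_2<0$ strictly dominates this value. Theorem 3 gives $\pi=1/2$ and $\nu=2$, for weakly efficient and for efficient solutions.

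If the second objective is replaced by $1+x_1$, then $F$ is injective and $\pi=1$. If it is replaced by $1/(2-x_1-x_2)$, the flat values form an increasing arc and $\pi=0$.

Among linear fractional problems, the value $1/2$ requires a nonconstant denominator. Indeed, if $F$ is affine and has one flat segment, then all its values on $\Omega$ are flat, and (C1) implies (C2).

## 5 Conclusions

The sequences of [4] exist without a constraint qualification, but they cannot in general be generated from queries to the follower's objective. In the model of Section 2, for a definable leader, the optimal guaranteed probability of converging to a weakly efficient solution is $1$, $1/2$ or $0$. Conditions (C1) and (C2) decide which. For linear fractional objectives the same classification holds for efficient solutions, and both obstructions occur on open sets of data.

For properly efficient solutions, and for efficient solutions with nonlinear ratios, our impossibility bounds for weak efficiency still apply. We have not classified the exact values in these two cases.
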